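# Looking Uphill: A Short Proof of the Landscape Theorem for Max-Sliced Wasserstein Wavefunction Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavefunction tomography recovers a pure state of light from the intensities of its fractional Fourier transforms. Kajisa (2026a) fits these intensities with an overparameterized network under the max-sliced Wasserstein-1 loss, and proves that a differentiable critical point of the loss must represent the target. We give an elementary proof that uses a single bump function. At every parameter value, the bump yields a direction in which the loss increases at a linear rate, and the theorem follows at once. No complex analysis, density argument, Kantorovich duality or formula for the derivative of the loss is needed, and the assumption of analyticity and Gaussian decay can be dropped. The proof also shows that the loss has no differentiable critical point at all, even at the target. We therefore add a non-vacuous version: the critical points of the squared loss are exactly the parameters that represent the target.

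## 1 Introduction

Homodyne detection samples one-dimensional marginals, or slices, of the Wigner function of a state of light. The full family of slices determines the state (Bertrand & Bertrand, 1987; Vogel & Risken, 1989). One can therefore reconstruct a pure state by adjusting a model wavefunction until its slices agree with those of the target. Kajisa (2026a) measures the disagreement by the largest Wasserstein-1 distance between corresponding slices, a loss of the max-sliced type (Deshpande et al., 2019). The resulting problem is non-convex. Nevertheless, Theorem 2.12 of that paper states that, for an overparameterized model, the gradient can vanish only at the target.

The original proof has four stages. It shows by analytic continuation that every fractional Fourier transform of the model has isolated zeros. It then uses cutoffs around these zeros and a mass correction to approximate every test function by variations of a slice's distribution function. Next it computes the one-sided derivatives of the slice loss and applies the fundamental lemma of the calculus of variations. Finally, it invokes the injectivity of the Radon transform.

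Two later papers are closely related. Kajisa (2026c, Theorem B) reaches the same conclusion for limits of stationary points of finite-width networks. As described in Sections 1.1 and 2 there, the argument writes the loss as a supremum over angles and Kantorovich potentials. It shows that the gradient of a maximizing term vanishes, and then uses that this happens only at the target. The passage from finite width is a separate achievement, which we do not reprove. Kajisa (2026b) treats a total-variation analogue on qubits and builds descent directions by moving mass from surplus outcomes to deficient ones.

Each of these arguments has to relate the places where the model can move mass to the places where it disagrees with the target. That work can be avoided, because a direction of *ascent* is enough to rule out a vanishing gradient. Ascent is easy to arrange. A maximum grows as soon as one maximizing term grows, and a slice can be made worse on any interval where it has positive density, whether or not it is correct there.

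**Contributions.**

1° **A proof from one bump function.** We prove Theorem 2.12 of Kajisa (2026a) by one explicit perturbation and the triangle inequality. None of the four stages above is needed.

2° **Fewer hypotheses.** Real analyticity and Gaussian decay (Assumption 2.8 there) are not used. Overparameterization is needed only at the point under consideration.

3° **A non-vacuous form.** The hypothesis of the original theorem turns out never to be met. The same perturbation gives an exact characterization of the critical points of the squared loss, which contains the original statement.

Two ingredients are borrowed. Prescribing a variation of a density by dividing by the wavefunction appears in Kajisa (2026a, Proposition A.1) and, in finite dimensions, in Kajisa (2026b, Section 3.1). Freezing a maximizing angle is the elementary half of the argument of Danskin (1967), and the original proof does this too. The new step is to look for ascent, which lets us work on one interval that contains no zeros.

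## 2 Preliminaries and Main Results

### 2.1 Slices of the Wigner function

A wavefunction is a unit vector $\psi\in L^2(\mathbb R)$, and $\langle a,b\rangle=\int\overline a\,b$. The fractional Fourier transform $\mathcal F_\theta$ is unitary on $L^2(\mathbb R)$ and restricts to a continuous linear bijection of the Schwartz space $\mathcal S(\mathbb R)$. The proof of the main theorem uses no other property of it.

The slice of the Wigner function of $\psi$ at angle $\theta$ has the following density and distribution function (Lohmann & Soffer, 1994):

$$
P_{\psi,\theta}=|\mathcal F_\theta\psi|^2,\qquad F_{\psi,\theta}(x)=\int_{-\infty}^xP_{\psi,\theta}(y)\,dy .
$$

### 2.2 Neural wavefunctions and the loss

The setting is that of Kajisa (2026a).

**Definition 2.1** (Model). A model is a family of wavefunctions $\psi_\omega\in\mathcal S(\mathbb R)$, $\omega\in\Omega$, such that for each parameter $\omega$ and each parameter direction $\xi$,

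$$
\psi_{\omega+t\xi}=\psi_\omega+t\,\partial_\xi\psi_\omega+o(t)\quad\text{in }\mathcal S(\mathbb R)\text{ as }t\to0. \tag{1}
$$

**Definition 2.2** (Loss). Fix a target wavefunction $\phi$ whose slices have finite first moments, and set

$$
\mathcal L(\omega)=\max_{\theta\in[0,\pi)}W_1(P_{\psi_\omega,\theta},P_{\phi,\theta})
=\max_{\theta\in[0,\pi)}\|F_{\psi_\omega,\theta}-F_{\phi,\theta}\|_{L^1}. \tag{2}
$$

*Remark 2.3.* In the original paper, $\psi_\omega$ is a normalized GELU network with a Gaussian envelope. Continuous differentiability of $\omega\mapsto\psi_\omega$ into $\mathcal S(\mathbb R)$ is a standing property there (Section 2.3), and it implies (1). The loss there is also defined as a maximum. Appendix B checks that this definition places no further restriction on the target.

### 2.3 Main result

The only assumption is Assumption 2.9 of Kajisa (2026a), imposed at a single point $\omega^*$.

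**Assumption 2.4** (Over-parameterization at $\omega^*$). Each $\chi\in\mathcal S(\mathbb R)$ with $\operatorname{Re}\langle\psi_{\omega^*},\chi\rangle=0$ equals $\partial_\xi\psi_{\omega^*}$ for some direction $\xi$.

**Lemma 2.5** (Ascent). *Under Assumption 2.4, there are a direction $\xi$ and a constant $c>0$ such that*

$$
\mathcal L(\omega^*+t\xi)\ge\mathcal L(\omega^*)+ct\qquad\text{for all sufficiently small }t>0. \tag{3}
$$

The main theorem is an immediate consequence.

**Theorem 2.6** (Theorem 2.12 of Kajisa (2026a), without its Assumption 2.8). *Under Assumption 2.4, let $\mathcal L$ be differentiable at $\omega^*$ with $\nabla\mathcal L(\omega^*)=0$. Then $P_{\psi_{\omega^*},\theta}=P_{\phi,\theta}$ for every $\theta\in[0,\pi)$, and $\psi_{\omega^*}=e^{i\alpha}\phi$ for some real $\alpha$.*

*Remark 2.7.* Lemma 2.5 is stronger than the theorem. The theorem excludes differentiable critical points away from the target. The lemma excludes them everywhere: at the target the loss has a corner, as $|t|$ does at $0$.

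This is consistent with the original proof. Writing $G$ for the difference of the distribution functions at a maximizing angle, that proof obtains $\int_{\{G=0\}}|\partial_\xi G|=0$ for all $\xi$, and later $G\equiv0$. Together these are incompatible with Lemma 2.11 of that paper, although the consequence is not drawn there.

Squaring the loss removes the corner and gives a statement whose hypothesis is met at the target.

**Corollary 2.8.** *Under Assumption 2.4, the following are equivalent.*

(i) *Every directional derivative of $\mathcal L^2$ at $\omega^*$ exists and is zero.*

(ii) *$P_{\psi_{\omega^*},\theta}=P_{\phi,\theta}$ for every $\theta\in[0,\pi)$.*

(iii) *$\psi_{\omega^*}=e^{i\alpha}\phi$ for some real $\alpha$.*

By the chain rule, the hypothesis of Theorem 2.6 implies (i). The corollary therefore also yields both conclusions of the theorem, with no appeal to vacuity.

*Remark 2.9.* The proof of Lemma 2.5 does not use that the target slices come from a wavefunction. It applies unchanged to a maximum over finitely many angles with arbitrary target distributions of finite first moment. In particular, it covers the empirical loss used for training in Kajisa (2026a, Eq. (6)).

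## 3 Conclusion and Open Problems

The landscape theorem holds because an overparameterized model can always make its worst slice worse at first order. It follows that every local minimum of $\mathcal L$, global or not, is a point of non-differentiability. Neither the original theorem nor this note decides whether some of these minima are spurious. The argument also does not extend to the loss averaged over angles, where an increase in one slice may be offset by decreases in others.

## A Proof of Main Results

**Proof of Lemma 2.5.** Let $\theta$ attain the maximum in (2) at $\omega^*$, and put

$$
u=\mathcal F_\theta\psi_{\omega^*},\qquad G=F_{\psi_{\omega^*},\theta}-F_{\phi,\theta},\qquad\text{so that}\quad \mathcal L(\omega^*)=\|G\|_{L^1}.
$$

*The bump.* Since $u$ is continuous and not identically zero, it has no zero on some open interval $I$. Either $G$ vanishes on $I$, or by right-continuity we can shrink $I$ so that $G$ has constant sign on it. In both cases there is a real $f\in C_c^\infty(I)$ with $f\not\equiv0$ and $fG\ge0$.

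*The direction.* Let $h=f'/(2\overline u)$ on $I$ and $h=0$ elsewhere. Then $h\in C_c^\infty(\mathbb R)$ and $2\overline uh=f'$, so

$$
\langle\psi_{\omega^*},\mathcal F_\theta^{-1}h\rangle=\langle u,h\rangle=\tfrac12\int f'=0 .
$$

Assumption 2.4 provides $\xi$ with $\partial_\xi\psi_{\omega^*}=\mathcal F_\theta^{-1}h$. By (1), $\mathcal F_\theta\psi_{\omega^*+t\xi}=u+th+o(t)$ in $\mathcal S(\mathbb R)$. Taking squared moduli gives

$$
P_{\psi_{\omega^*+t\xi},\theta}=|u|^2+tf'+r_t,\qquad r_t=o(t)\ \text{in }\mathcal S(\mathbb R). \tag{4}
$$

*The increase.* Let $R_t(x)=\int_{-\infty}^xr_t$. Both densities in (4) have mass one, so $\int r_t=0$. Hence $|R_t(x)|$ is at most $\int_{-\infty}^x|r_t|$ for $x<0$ and at most $\int_x^\infty|r_t|$ for $x>0$. Integrating in $x$,

$$
\|R_t\|_{L^1}\le\int|y|\,|r_t(y)|\,dy=o(t). \tag{5}
$$

By (4), the difference of distribution functions at angle $\theta$ changes from $G$ to $G+tf+R_t$. Since $fG\ge0$, we have $|G+tf|=|G|+t|f|$ for $t>0$. Therefore

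$$
\mathcal L(\omega^*+t\xi)\ \ge\ \|G+tf+R_t\|_{L^1}\ \ge\ \mathcal L(\omega^*)+t\|f\|_{L^1}-o(t),
$$

which gives (3) with $c=\|f\|_{L^1}/2$. □

**Proof of Theorem 2.6.** A vanishing gradient would give $\mathcal L(\omega^*+t\xi)=\mathcal L(\omega^*)+o(t)$ for every $\xi$, contradicting (3). No point satisfies the hypothesis, so the implication holds. □

This completes the proof of the main theorem. For the corollary we use two standard formulas, which express that $\mathcal F_\theta$ rotates phase space (Folland, 1989, Chapters 1 and 4). Let $V(a,b)g(x)=e^{iab/2}e^{iax}g(x+b)$. Then

$$
x\,\mathcal F_\theta g=\mathcal F_\theta\big(\cos\theta\;xg-i\sin\theta\;g'\big)\qquad(g\in\mathcal S(\mathbb R)), \tag{6}
$$

$$
\int e^{isx}|\mathcal F_\theta g(x)|^2\,dx=\langle g,V(s\cos\theta,s\sin\theta)g\rangle\qquad(g\in L^2(\mathbb R),\ s\in\mathbb R). \tag{7}
$$

**Proof of Corollary 2.8.** Write $\psi=\psi_{\omega^*}$.

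(i) ⇒ (ii). Squaring (3) gives $\mathcal L(\omega^*+t\xi)^2-\mathcal L(\omega^*)^2\ge2c\,\mathcal L(\omega^*)\,t$ for small $t>0$. The left side is $o(t)$, so $\mathcal L(\omega^*)=0$. This is (ii).

(ii) ⇒ (iii). This step is classical. By (7), $\langle\psi,V(a,b)\psi\rangle=\langle\phi,V(a,b)\phi\rangle$ for all $(a,b)\in\mathbb R^2$. For each $b$, the integrable functions $\overline{\psi(x)}\psi(x+b)$ and $\overline{\phi(x)}\phi(x+b)$ thus have the same Fourier transform, and so agree almost everywhere. By Fubini's theorem,

$$
\overline{\psi(x)}\psi(y)=\overline{\phi(x)}\phi(y)\quad\text{for almost every }(x,y).
$$

Multiplying by $\psi(x)$ and integrating in $x$ gives $\psi=\langle\phi,\psi\rangle\phi$. The scalar has modulus one because both vectors have norm one.

(iii) ⇒ (i). Fix any direction $\xi$ and put $g_t=\psi_{\omega^*+t\xi}-\psi$. The slices of $\phi$ are those of $\psi$, and the inequality in (5) holds for any integrable function with integral zero. Combining it with Cauchy–Schwarz and (6), we obtain for every $\theta$

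$$
\begin{aligned}
W_1(P_{\psi+g_t,\theta},P_{\psi,\theta})
&\le\int|y|\,|\mathcal F_\theta g_t|\,\big(|\mathcal F_\theta(\psi+g_t)|+|\mathcal F_\theta\psi|\big)\,dy\\
&\le2\big(\|xg_t\|_{L^2}+\|g_t'\|_{L^2}\big).
\end{aligned}
$$

The last expression is independent of $\theta$ and is $O(|t|)$ by (1). Hence $\mathcal L(\omega^*+t\xi)^2=O(t^2)$. □

## B The Maximum in the Definition of the Loss

Kajisa (2026a) states without proof that the slice loss is continuous in the angle, so that the maximum in (2) exists. For completeness, we verify this assuming only finite first moments.

Let $g$ be a wavefunction whose slices have finite first absolute moments $m(\theta)$. The function $d(a,b)=\|V(a,b)g-g\|_{L^2}$ is continuous, even and at most $2$. From (7) and the identity $|x|=\frac2\pi\int_0^\infty(1-\cos sx)\,s^{-2}ds$,

$$
\pi\, m(\theta)=\int_0^\infty d(s\cos\theta,s\sin\theta)^2\,\frac{ds}{s^2}.
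$$

For $\delta>0$, the integral over $(\delta,\infty)$ is continuous in $\theta$ by dominated convergence. Since $d(a,b)\le|ab|/2+d(a,0)+d(0,b)$, a change of variables bounds the integral over $(0,\delta)$ by

$$
3\int_0^\delta\Big(\frac{s^4}{4}+d(s,0)^2+d(0,s)^2\Big)\frac{ds}{s^2}.
$$

This bound is independent of $\theta$, and it tends to zero with $\delta$ because $m(0)$ and $m(\pi/2)$ are finite. Thus $m$ is continuous.

By (7) and Lévy's continuity theorem, $\theta\mapsto P_{g,\theta}$ is weakly continuous. Weak convergence together with convergence of first absolute moments implies convergence in $W_1$ (Villani, 2009, Theorem 6.9). Taking $g=\psi_\omega$ and $g=\phi$ shows that the slice loss is continuous in $\theta$. It is also $\pi$-periodic, because adding $\pi$ to the angle reflects both slices. It therefore attains its maximum on $[0,\pi)$. □
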